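# How many latent normal components does a discrete distribution need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete observables are often modeled by cutting a latent mixture of multivariate normals at fixed points. We ask how many components are required before this model can approximate every distribution of $K$ discrete variables arbitrarily well. For binary variables the answer is $(1+o(1))2^K/K$ as $K\to\infty$, although a count of parameters suggests $2^{K+1}/K^2$. Components with one-factor covariance matrices attain this number. For a table with $D$ cells and arbitrary numbers of categories, the answer lies between $(3/5-o(1))D/K$ and $(3/2+o(1))D/K$. When the numbers of categories are bounded, tolerating a fixed approximation error saves at most a factor of order $\log^3K$. The last result rests on a dimension reduction inequality for discrete functions of a normal vector.

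*Keywords:* Mixture of normal distributions; Multivariate probit; Contingency tables; Kullback–Leibler closure; Dimension reduction

## 1. Introduction

This paper is about the size of the mixture that is needed when discrete observables are modeled through latent normal variables. Norets and Pelenis (2012) estimate joint and conditional distributions by a finite mixture of multivariate normals (FMMN), in which each discrete variable is a latent coordinate cut at fixed points. Their proof that the model is flexible spends at least one component on every cell of the contingency table. They leave the behavior of the model with many discrete variables for future work. We ask for the smallest number of components, $M$, with which every distribution on the table can be approximated arbitrarily well.

Two benchmarks are available for $K$ binary variables. With diagonal covariance matrices the model is a latent class model, and exactly $2^{K-1}$ components are needed (Montúfar, 2013). With unrestricted covariance matrices each component has about $K^2/2$ parameters, so one might hope that about $2^{K+1}/K^2$ components are enough. The position of $M$ between these numbers measures what the latent correlations contribute to flexibility.

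We show that $M$ is asymptotically $2^K/K$, the geometric mean of the two benchmarks. One common factor per component delivers the entire gain over the latent class model. To first order, the remaining correlation parameters contribute nothing. For arbitrary numbers of categories we determine $M$ asymptotically within a factor of $5/2$, and we find the sharp constant when the variables are binary or have many categories.

The reason is easiest to see in the binary case. Suppose the target distribution vanishes on a small random set of cells. Then every component must avoid these cells, and we show that this confines it to roughly $K^{4/3}$ cells or fewer. The cells of a component are the regions cut out by $K$ hyperplanes. An arrangement with so few regions is highly degenerate, and only about one parameter per hyperplane remains free.

This argument uses exact zeros, so one may suspect that the parameter count becomes correct once a small error is allowed. It does not. With bounded numbers of categories, $D$ cells, and $o(D/(K\log^3K))$ components, the best mixture approximates a randomly drawn distribution asymptotically no better than the uniform distribution does. To prove this, we show that a multivariate probit distribution with entropy $H$ is close to a model with $O((1+H)^2)$ spherically distributed factors, however large $K$ is.

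Section 2 describes the model and the limits of its components. Section 3 reviews related work and states the results. Section 4 discusses their implications and what remains open. Proofs are collected in the Appendix.

## 2. Latent mixture of normals model

### 2.1. Discrete observables

There are $K\ge2$ variables, and variable $k$ takes values in $\{0,\dots,N_k-1\}$, where $N_k\ge 2$. The table $Y$ is the product of these sets. It has $D=\prod_kN_k$ cells. Given cutoffs $c_{k,1}<\dots<c_{k,N_k-1}$, a latent vector $y^*\in R^K$ produces the cell $y$ with

$$y_k=\#\{l:\ c_{k,l}<y^*_k\},\qquad k=1,\dots,K. \tag{1}$$

Let $\mathcal Q$ be the set of distributions of $y$ obtained from $y^*\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite. These are the multivariate probit distributions. The FMMN model with $m$ components is

$$\mathcal P_m=\Big\{\sum_{j=1}^m\alpha_jq_j:\ q_j\in\mathcal Q,\ \alpha_j\ge0,\ \sum_j\alpha_j=1\Big\}.$$

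Write $d_{L1}(f,p)=\sum_y|f(y)-p(y)|$ and $d_{KL}(f,p)=\sum_yf(y)\log[f(y)/p(y)]$. Our object of interest is

$$M=\min\Big\{m:\ \inf_{p\in\mathcal P_m}d_{KL}(f,p)=0\text{ for every distribution }f\text{ on }Y\Big\}.$$

On a finite set, $d_{KL}(f,p_n)\to0$ if and only if $p_n\to f$. Hence $M$ is also the smallest $m$ for which $\mathcal P_m$ is dense in the probability simplex.

### 2.2. Limits of components

Write $y^*_k=\mu_k+\sigma_ku_k'w$, where $w\sim N(0,I_K)$ and the $u_k$ are unit vectors. Then (1) becomes

$$y_k=\#\{l:\ t_{k,l}<u_k'w\}, \tag{2}$$

with thresholds $t_{k,l}=(c_{k,l}-\mu_k)/\sigma_k$. Let $\mathcal T_k$ be the closure in $[-\infty,\infty]^{N_k-1}$ of the set of threshold vectors of this form. A *limit component* is the distribution of (2) for arbitrary unit vectors $u_k$ and arbitrary $(t_{k,l})_l\in\mathcal T_k$.

These parameters range over a compact set. The distribution of (2) is continuous in them by dominated convergence, and $\mathcal Q$ is the image of a dense subset. Therefore, the limit components form the closure of $\mathcal Q$, and the mixtures of $m$ limit components form the closure of $\mathcal P_m$.

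Every vector in $\mathcal T_k$ is nondecreasing. If two thresholds of variable $k$ have finite limits, then so do $1/\sigma_k$ and $\mu_k/\sigma_k$. Thus, either variable $k$ has at most one finite threshold, or $N_k\ge3$, all its thresholds are finite, and

$$t_{k,l}=t_{k,1}+\lambda_k(c_{k,l}-c_{k,1})\quad\text{for some }\lambda_k\ge0. \tag{3}$$

In the second case we call the variable *full*. We call a variable *active* if it has at least one finite threshold. Inactive variables are constant.

## 3. Number of mixture components

### 3.1. Existing results

Kottas et al. (2005) observe that one component per cell suffices. Corollary 2 of Norets and Pelenis (2012) uses the same device for mixed discrete and continuous data. DeYoreo and Kottas (2018) prove related support results for Dirichlet process mixtures, and Norets and Pelenis (2022) obtain posterior contraction rates under smoothness assumptions. None of these papers determines the necessary number of components. Nguyen (2026) studies the Kullback–Leibler closure for continuous observables.

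The closest work is Montúfar (2013), who poses our question for mixtures of exponential families and solves it for products of binary distributions. We borrow two ideas from him. The first is to cover the table by sets on which a single component can represent any distribution. The second is to seek a lower bound from targets with many zeros.

His lower bound uses the cells of even parity, which support no product distribution other than a point mass. That argument does not carry over to our model. For even $K$, a limit component whose latent coordinates are equal in pairs can be supported on $2^{K/2}$ even cells. We know of no earlier lower bound on $M$ beyond the parameter count, which is of order $D/K^2$.

Our upper bound leads to covering a hypercube by shortest paths. Fitzpatrick et al. (2001) solve this covering problem when $K+1$ is a power of two, and Ramras (1992) gives related partitions. The lower bound counts hyperplane arrangements by the method of Goodman and Pollack (1986). The random substitution in Theorem 3 was used by Ghazi et al. (2018) for low-degree polynomials. The use of hypercontractivity to control the measure of a small set on a random subspace goes back to Klartag and Regev (2011).

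### 3.2. Theoretical results

Let

$$\Lambda=\sum_{k:\,N_k\ge3}\frac1{N_k}\le\frac K3 .$$

**Theorem 1.** *There are absolute constants $C$ and $K_0$ such that for all $K\ge K_0$, all $N_1,\dots,N_K\ge2$, and all cutoffs,*

$$\big(1-CK^{-1/3}\log^2K\big)\frac{D}{K+2\Lambda}\ \le\ M\ \le\ \big(1+CK^{-1/3}\big)\frac{D}{K-\Lambda}.$$

*The upper bound remains valid if every covariance matrix is required to be the sum of a rank-one matrix and a positive diagonal matrix.*

Since $\Lambda\le K/3$, the ratio $MK/D$ lies between $3/5-o(1)$ and $3/2+o(1)$. It converges to one whenever $\Lambda=o(K)$. This covers binary variables, variables whose numbers of categories tend to infinity uniformly, and any combination of the two.

The upper bound is constructive. A *path* is a sequence of cells in which each step changes one variable by $\pm1$ and no variable changes twice. A single limit component can represent any distribution on a path.

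**Example 1.** For three binary variables, the paths

$$000,\ 100,\ 110,\ 111\qquad\text{and}\qquad 010,\ 011,\ 001,\ 101$$

cover the table. To obtain probabilities $f_0,\dots,f_3$ on the first path, take one standard normal $w_1$ and set $y_k=1\{w_1>\Phi^{-1}(f_0+\dots+f_{k-1})\}$. The second path is handled in the same way. Thus, two components suffice, whereas the latent class model needs four. For seven binary variables, the cover of Fitzpatrick et al. (2001) gives 16 components in place of 64.

The next theorem shows that, up to a logarithmic factor, the lower bound depends neither on exact approximation nor on an unusual choice of the target.

**Theorem 2.** *Fix $N$ and a nonnegative random variable $\xi$ with mean one. Consider a sequence of tables with $K\to\infty$ and all $N_k\le N$. Let $f(y)=\xi_y/\sum_z\xi_z$, where the $\xi_y$ are independent copies of $\xi$ (let $f$ be uniform if the sum is zero). If $m=o\big(D/(K\log^3K)\big)$, then for every $\epsilon>0$,*

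$$P\Big(\inf_{p\in\mathcal P_m}d_{L1}(f,p)\ge E|\xi-1|-\epsilon\Big)\to1 .$$

*The same holds if each component is allowed its own cutoffs.*

The constant $E|\xi-1|$ is the probability limit of the distance between $f$ and the uniform distribution. If $\xi$ is exponential, then $f$ is uniformly distributed on the simplex and the constant is $2/e$. Other choices of $\xi$ bring it arbitrarily close to 2.

**Corollary 1.** *For every $N$ and $\epsilon\in(0,2)$ there is $c>0$ with the following property. If all $N_k\le N$ and $\sup_f\inf_{p\in\mathcal P_m}d_{L1}(f,p)\le\epsilon$, then*

$$m\ge \frac{cD}{K\log^3K}.$$

*The same statement holds for $d_{KL}$ with any $\epsilon\in(0,\infty)$.*

The main step toward Theorem 2 is the following inequality, in which neither the dimension of the normal vector nor the number of cells appears. Let $H(q)=-\sum_yq(y)\log q(y)$.

**Theorem 3.** *Let $G$ be a measurable map from $R^K$ to a finite set, and let $q$ be the distribution of $G(w)$ for $w\sim N(0,I_K)$. For $r\ge1$, let $U$ be a $K\times r$ matrix of independent standard normals, and let $\zeta$ be independent of $U$ and uniform on the unit sphere of $R^r$. Let $q_U$ be the distribution of $G(U\zeta)$ given $U$. Then, for an absolute constant $C$,*

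$$E\,d_{L1}(q,q_U)\le C\,\frac{1+H(q)}{\sqrt r}.$$

When $G$ is given by (2), $q_U$ is obtained by thresholding linear combinations of the $r$ factors $\zeta$. This yields a bound on metric entropy.

**Corollary 2.** *Suppose all $N_k\le N$. For $h\ge0$ and $\epsilon\in(0,1)$, the set $\{q\in\mathcal Q:H(q)\le h\}$ can be covered by at most*

$$\exp\{C_NK(1+h)^2\epsilon^{-2}\log(K/\epsilon)\}$$

*$L_1$ balls of radius $\epsilon$, where $C_N$ depends only on $N$.*

Thus, at fixed accuracy, a probit distribution with entropy $O(\log K)$ can be described by $O(K\log^3K)$ bits, although it has about $K^2/2$ parameters.

## 4. Implications

If $m<M$, the distributions outside the closure of $\mathcal P_m$ form a nonempty relatively open subset of the simplex. In particular, some of them are strictly positive. No prior on the $m$-component model has a consistent posterior at any of them.

The lower bounds also apply when continuous observables are present. The discrete marginal of an $m$-component FMMN belongs to $\mathcal P_m$, and marginalization increases neither $d_{L1}$ nor $d_{KL}$.

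Our lower bounds are asymptotic in $K$, and they concern worst-case and random targets. Unrestricted covariance matrices can still be valuable for structured targets, such as a single probit with many factors.

Two questions remain open. We do not determine the constant in Theorem 1 when $\Lambda$ is of order $K$, as it is when every variable has three categories. We also do not know how much of the factor $\log^3K$ in Corollary 1 is necessary.

## Appendix. Proofs

The letter $C$ denotes absolute constants that may change from line to line.

### A.1. Arbitrarily accurate approximation

**Proof** (Theorem 1). Throughout, $K$ exceeds a sufficiently large absolute constant.

First, we prove the upper bound. Split the values of each variable into the pairs $\{0,1\},\{2,3\},\dots$, with one singleton left over if $N_k$ is odd. This partitions $Y$ into boxes, each a copy of $\{0,1\}^J$ for some $J$.

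For the box containing a uniformly drawn cell, $K-J$ is a sum of independent Bernoulli variables with total mean at most $\Lambda$. By Hoeffding's inequality, all but a fraction $\exp(-2K^{1/3})$ of the cells lie in boxes with $J\ge K-\Lambda-K^{2/3}\ge K/2$. Cover these boxes using Lemma 2 below, and cover the remaining cells by one-cell paths. The number of paths is at most

$$D\Big[\frac{1+CK^{-1/3}}{K-\Lambda-K^{2/3}}+e^{-2K^{1/3}}\Big],$$

which gives the stated bound after enlarging $C$.

Assign each cell to one path that contains it. Any $f$ is a mixture of its conditional distributions on the resulting sets. By Lemma 1, each of these is a limit of components with covariance matrices of the required form.

Second, we prove the lower bound. Put

$$\delta=K^{-1/3}\log^2K,\qquad s_0=K^{4/3}\log^2K,\qquad F=2\Lambda+K^{2/3}.$$

We will find $S\subset Y$ with $|S|\ge(1-3\delta)D$ such that every limit component supported in $S$ has at most $F$ full variables and at most $s_0$ cells in its support.

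Call variable $k$ *large* if $N_k>K^2$. Let $Y'$ consist of the cells $y$ such that

(a) $y_k\ne N_k-1$ for every large $k$;

(b) at most $F$ of the variables with $N_k\ge3$ take one of the extreme values $0$ and $N_k-1$.

A union bound for (a) and Hoeffding's inequality for (b) give $|Y'|\ge(1-K^{-1}-e^{-2K^{1/3}})D\ge(1-\delta)D$.

Let $q$ be a limit component supported in $Y'$. Choose $w$ with $u_k'w\ne0$ for all $k$. A sufficiently large multiple of $w$ produces a cell of the support in which every full variable takes an extreme value. By (b), $q$ has at most $F$ full variables. By (a), the last threshold of a large variable is $+\infty$. Such a variable is therefore not full, and it takes either one value or two adjacent values.

Let $\tilde Y$ be the table in which the large variables are replaced by binary ones, and let $\pi:Y\to\tilde Y$ reduce the large variables modulo 2. By the preceding paragraph, $\pi$ is injective on the support of $q$. Moreover, the image of this support is the support of a limit component for $\tilde Y$. Indeed, a nonconstant large variable reduced modulo 2 is almost surely $1\{t<u_k'w\}$ or $1\{-t<-u_k'w\}$, where $t$ is its finite threshold.

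Mark the cells of $\tilde Y$ independently with probability $\delta$. By Lemma 4, the expected number of supports of limit components for $\tilde Y$ that have more than $s_0$ cells and no marked cell is at most

$$\sum_{s>s_0}\exp\{CK\log K\log^2s-\delta s\}\le\sum_{s>s_0}e^{-\delta s/2}<\frac12 .$$

The first inequality holds because $s/\log^2s$ is increasing on this range and $\delta s_0/\log^2s_0$ is of order $K\log^2K$. The second holds because $\delta s_0=K\log^4K$.

By Markov's inequality, with probability at least $1/2$ no more than $2\delta|Y'|$ cells $y\in Y'$ have $\pi(y)$ marked. Hence some marking has this property and also meets every support with more than $s_0$ cells. For that marking, $S=\{y\in Y':\pi(y)\text{ is unmarked}\}$ is as required.

By the definition of $M$, every distribution on $S$ is a mixture of $M$ limit components. Those with positive weight are supported in $S$, and the others may be replaced by point masses in $S$. Apply Lemma 5 to each component and add $M-1$ parameters for the weights. It follows that the simplex of distributions on $S$ is covered by finitely many locally Lipschitz images of open subsets of $R^{Mv+M-1}$, where

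$$v+1\le K+F+\sqrt{2s_0}\,(1+\log_2s_0)+1\le(K+2\Lambda)(1+C\delta).$$

This simplex has dimension $|S|-1$, and locally Lipschitz maps do not increase Hausdorff dimension. Therefore, $M(v+1)\ge|S|\ge(1-3\delta)D$. □

**Lemma 1.** *Every distribution $f$ on a path $y^0,\dots,y^J$ is a limit of elements of $\mathcal Q$ whose covariance matrices are sums of a rank-one matrix and a positive diagonal matrix.*

**Proof.** The vector $(-\infty,\dots,-\infty,\tau,+\infty,\dots,+\infty)$, with $\tau$ in position $l$, belongs to $\mathcal T_k$. For finite $\tau$, take $\mu_k=c_{k,l}-\sigma_k\tau$ and let $\sigma_k\to0$. For infinite $\tau$, use the fact that $\mathcal T_k$ is closed. We use only threshold vectors of this kind.

Let $\tau_i=\Phi^{-1}(f(y^0)+\dots+f(y^{i-1}))$. If step $i$ raises variable $k$ from $l-1$ to $l$, set $u_k=e_1$ and $t_{k,l}=\tau_i$. If it lowers variable $k$ from $l$ to $l-1$, set $u_k=-e_1$ and $t_{k,l}=-\tau_i$. For the remaining variables, set $u_k=e_1$ and choose infinite thresholds that give their constant values.

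In (2), step $i$ is then taken exactly when $w_1>\tau_i$, up to a null set. So the resulting distribution is $f$. Its latent correlation matrix is $zz'$ for a vector $z$ of signs, and this is the limit of $(1-\eta)zz'+\eta I$ as $\eta\downarrow0$. □

**Lemma 2.** *For $J\ge64$, the table $\{0,1\}^J$ can be covered by at most $(1+CJ^{-1/3})2^J/J$ paths.*

**Proof.** Let $b=2^a$ be the power of two in $[J^{2/3},2J^{2/3})$, and let $n=\lfloor J/b\rfloor\ge2$.

We begin with a standard construction based on Hamming codes. In $\mathbb F_2^b$, the vectors $v_i=e_1+\dots+e_i$, $1\le i\le b$, form a basis. The cycle

$$0,\ v_1,\dots,v_{b-1},\ v_b,\ v_b+v_1,\dots,v_b+v_{b-1}$$

changes the coordinates in the order $1,\dots,b,1,\dots,b$. Define a linear map into $\mathbb F_2^a\times\mathbb F_2$ by sending $v_1,\dots,v_{b-1}$ to the distinct nonzero elements of $\mathbb F_2^a\times\{0\}$ and $v_b$ to $(0,1)$. It maps the cycle bijectively onto $\mathbb F_2^a\times\mathbb F_2$. So the translates of the cycle by the kernel partition $\{0,1\}^b$.

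Consequently, $\{0,1\}^J$ is partitioned into products of $n$ such cycles, with the last $J-nb$ coordinates held fixed. Identify each product with $\mathbb Z_{2b}^n$. Starting from $x\in\mathbb Z_{2b}^n$, add $e_1,\dots,e_n,e_1,\dots$ in turn. This walk closes after $2bn$ steps. Each half of it makes $b$ consecutive steps in every cycle, and so each half is a path.

Let $\chi(x)=(x_1-x_n,\dots,x_{n-1}-x_n)$. This is a homomorphism onto $\mathbb Z_{2b}^{n-1}$ whose kernel is generated by $(1,\dots,1)$. The walk visits exactly the set $\chi^{-1}(\chi(x)+T)$, where $T=\{e_1+\dots+e_i:0\le i<n\}$. It therefore suffices to cover $\mathbb Z_{2b}^{n-1}$ by translates of $T$, at a cost of two paths per translate.

The coordinate sums of the elements of $T$ are $0,\dots,n-1$. So, for any fixed residue modulo $n$, the sets $z+T$ cover $\{1,\dots,2b\}^{n-1}$ as $z$ ranges over the points of $\{0,\dots,2b\}^{n-1}$ whose coordinate sum has that residue. For some residue there are at most $(2b+1)^{n-1}/n$ such points. The number of paths per cell is thus at most

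$$\frac{2(2b+1)^{n-1}}{n(2b)^n}\le\frac{e^{n/(2b)}}{bn}\le\frac{\exp(J^{-1/3}/2)}{J-2J^{2/3}}\le\frac{1+CJ^{-1/3}}{J}.\qquad\square$$

**Lemma 3.** *Let $s\ge2$ and $r=\min\{K,\lfloor\log_2s\rfloor\}$. A limit component with at most $s$ cells in its support has a representation (2) with unit vectors $u_k\in R^r$ and $w\sim N(0,I_r)$. Its support consists of the cells produced by points $w$ that lie on none of the hyperplanes $u_k'w=t_{k,l}$.*

**Proof.** If $j$ active variables have linearly independent $u_k$, the corresponding $u_k'w$ have a positive density on $R^j$. The support then has at least $2^j$ cells. So the $u_k$ of the active variables span a space of dimension at most $r$, which we rotate into $R^r$. The other $u_k$ are irrelevant. Finally, the hyperplanes are null sets, and (2) is locally constant off them. □

The next lemma uses a consequence of the theorem of Warren (1968); see Alon (1995, Section 5). A family of $L$ real polynomials of degree at most $d\ge1$ in $V$ variables realizes at most $(8edL)^V$ sign patterns in $\{-,0,+\}^L$.

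**Lemma 4.** *Suppose all $N_k\le K^2$. For $s\ge2$, at most $\exp\{CK\log K\log^2s\}$ sets with at most $s$ cells are supports of limit components.*

**Proof.** Use the representation in Lemma 3. Fix which thresholds equal $-\infty$, which are finite, and which equal $+\infty$. By monotonicity, there are at most $\prod_kN_k^2\le K^{4K}$ choices.

Form the matrix $A$ that has a row $(u_k',-t_{k,l})$ for each finite threshold and the additional row $(0,\dots,0,1)$. It has at most $K^3$ rows and $r+1$ columns. By (3), its entries are affine functions of at most $K(r+2)$ real variables.

A cell compatible with the infinite thresholds is in the support if and only if a system of strict inequalities $\pm a'x>0$ has a solution $x\in R^{r+1}$. The system has one inequality for each row $a'$ of $A$. The signs are prescribed by the cell, and the sign of the last row is positive.

By Gordan's theorem, the system has no solution if and only if a nontrivial nonnegative combination of the signed rows vanishes. A combination with minimal support involves a minimal linearly dependent set of rows. By Cramer's rule, the signs of the minors of $A$ determine these sets and the relative signs of their dependence coefficients. Hence the signs of the minors determine the support.

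There are at most $(2K^3)^{r+1}$ minors, each of degree at most $r+1$. The number of supports is therefore at most

$$K^{4K}\big[8e(r+1)(2K^3)^{r+1}\big]^{K(r+2)}\le\exp\{CKr^2\log K\}.\qquad\square$$

**Lemma 5.** *Let $s\ge2$ and $v=\lfloor K+F+\sqrt{2s}\,(1+\log_2s)\rfloor$. The limit components with at most $s$ cells in their support and at most $F$ full variables are contained in finitely many locally Lipschitz images of open subsets of $R^v$.*

**Proof.** Use the representation in Lemma 3. For each active $k$, let $t_k$ be its first finite threshold, let $a_k=(u_k',-t_k)'$, and let $\mathcal H_k=\{w:u_k'w=t_k\}$. Put $a_0=(0,\dots,0,1)'$. Call an active variable $k$ *new* if $a_k$ is not a linear combination of at most two vectors taken from $a_0$ and the $a_i$ of the active variables $i<k$.

First, we bound the number $n$ of new variables. Let $k$ be the $j$th new variable, and let $i$ be an earlier new variable. Since $a_k\notin\operatorname{span}(a_0,a_i)$, the vectors $u_i$ and $u_k$ are not parallel. So $\mathcal H_i\cap\mathcal H_k$ is a hyperplane in $\mathcal H_k$.

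These $j-1$ intersections are distinct. If those of $i$ and $i'$ coincided, then $a_i$, $a_{i'}$, and $a_k$ would all lie in the two-dimensional space of affine functions that vanish on the common intersection. The vectors $a_i$ and $a_{i'}$ are independent because the later of them is new. Hence $a_k$ would lie in their span, a contradiction.

Any $j-1$ distinct hyperplanes cut $\mathcal H_k$ into at least $j$ regions. So adding $\mathcal H_k$ to the hyperplanes of the earlier new variables creates at least $j$ additional regions of $R^r$. The $n$ new hyperplanes therefore determine more than $n^2/2$ regions. Different regions produce different cells of the support, because $y_k$ determines the side of $\mathcal H_k$ on which $w$ lies. It follows that $n\le\sqrt{2s}$.

Second, we parameterize the component. For a new variable, use the $r+1$ coordinates of $a_k$. For any other active variable, $a_k$ is a positive multiple of $a_i\cos\theta_k+a_{i'}\sin\theta_k$ for some earlier $i$ and $i'$, and we use the single parameter $\theta_k$. In both cases, rescale the vector so that its first $r$ coordinates have unit length. For each full variable, add the parameter $\lambda_k$ from (3). The number of parameters is at most $K+F+n(r+1)$, and hence at most $v$.

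There are finitely many choices of the pattern of infinite thresholds, the new variables, and the pairs $(i,i')$. For each choice, the $u_k$ and the finite thresholds are smooth functions of the parameters on the open set where no rescaling divides by zero.

It remains to check that the distribution of (2) is locally Lipschitz in the $u_k$ and the finite thresholds. Let $u$ and $\tilde u$ be unit vectors with $\|u-\tilde u\|\le1$. The variables $X=(u+\tilde u)'w/2$ and $Z=(u-\tilde u)'w/2$ are independent, and $\operatorname{Var}X\ge3/4$. The indicators $1\{u'w>t\}$ and $1\{\tilde u'w>\tilde t\}$ can differ only if $|X-t|\le|Z|+|t-\tilde t|$. This event has probability at most $C(\|u-\tilde u\|+|t-\tilde t|)$. Summing over the finite thresholds completes the proof. □

### A.2. Approximation with a fixed error

**Proof** (Theorem 2). Let $s=\min\{K^3,(DK\log^3K/m)^{1/2}\}$. Then $s/(K\log^3K)\to\infty$ and $ms/D\to0$. Put $g_y=1$ if $\xi_y>1$ and $g_y=-1$ otherwise, and let $\bar g=Eg_y$. By Lemma 7 below,

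$$\Delta=\sup_q\Big|\sum_y(g_y-\bar g)\min\{q(y),1/s\}\Big|\to0\quad\text{in probability},$$

where $q$ ranges over all distributions of the form (2) with arbitrary real thresholds.

Take any mixture $p=\sum_{j=1}^m\alpha_jq_j$ of such distributions. Let $B$ be the set of cells at which some $q_j$ exceeds $1/s$, so that $|B|\le ms$. Let $\tilde p=\sum_j\alpha_j\min\{q_j,1/s\}$ and $\kappa=\sum_y\tilde p(y)$. Then $p-\tilde p$ is nonnegative, is supported in $B$, and has mass $1-\kappa$.

Define $\tilde g=-1$ on $B$ and $\tilde g=g$ elsewhere. Since $\tilde g\le g$ and $\bar g\ge-1$,

$$\sum_y\tilde g_yp(y)\le\sum_yg_y\tilde p(y)-(1-\kappa)\le\kappa\bar g+\Delta-(1-\kappa)\le\bar g+\Delta .$$

Therefore,

$$d_{L1}(f,p)\ge\sum_y\tilde g_y[f(y)-p(y)]\ge\sum_yg_yf(y)-\bar g-\Delta-2\max_{|B'|\le ms}f(B').$$

The right-hand side does not depend on $p$. By the law of large numbers, $\sum_yg_yf(y)-\bar g$ converges in probability to $E[g_y(\xi_y-1)]=E|\xi-1|$. For every $A>0$,

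$$\max_{|B'|\le ms}f(B')\le\frac{Ams+\sum_y\xi_y1\{\xi_y>A\}}{\sum_y\xi_y}\to E[\xi1\{\xi>A\}]$$

in probability. Letting $A\to\infty$ shows that the maximum tends to zero in probability. □

**Proof** (Corollary 1). Suppose no such $c$ exists. Then there is a sequence of tables and values of $m$ that satisfy the approximation condition and have $mK\log^3K/D\to0$. Along this sequence $D\to\infty$, and hence $K\to\infty$.

Let $\xi$ equal $1/\lambda$ with probability $\lambda$ and zero otherwise. For small $\lambda$, $E|\xi-1|=2(1-\lambda)>\epsilon$, which contradicts Theorem 2. The claim for $d_{KL}$ follows from the Bretagnolle–Huber inequality $d_{L1}\le2(1-e^{-d_{KL}})^{1/2}$. □

**Proof** (Theorem 3). Fix $y$, and let $\gamma=q(y)$. For each unit vector $\zeta$, $U\zeta$ is standard normal, so $Eq_U(y)=\gamma$. If $\gamma=0$, then $q_U(y)=0$ almost surely. Assume $\gamma>0$, and put $L=\max\{1,\log(1/\gamma)\}$.

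Let $R(\rho)=P(G(w)=G(\tilde w)=y)$, where $w$ and $\tilde w$ are jointly normal, each is standard normal, and their cross-covariance is $\rho I$. We use two standard facts (Nelson, 1973; O'Donnell, 2014, Chapter 11). The Hermite expansion gives $R(\rho)=\sum_{j\ge0}W_j\rho^j$ with $W_j\ge0$ and $W_0=\gamma^2$. Hypercontractivity gives

$$R(\rho)\le\gamma^{2/(1+|\rho|)}\le\gamma^2e^{2L|\rho|},\qquad|\rho|\le1. \tag{4}$$

Let $\tilde\zeta$ be an independent copy of $\zeta$, and now let $\rho=\zeta'\tilde\zeta$. Given $(\zeta,\tilde\zeta)$, the vectors $U\zeta$ and $U\tilde\zeta$ have cross-covariance $\rho I$. So $Eq_U(y)^2=ER(\rho)$. Since $\rho$ is symmetrically distributed,

$$\operatorname{Var}q_U(y)=E\sum_{j\ge1}W_{2j}\rho^{2j}.$$

With $x=\max\{|\rho|,1/L\}\le1$, inequality (4) yields

$$\sum_{j\ge1}W_{2j}\rho^{2j}\le(\rho/x)^2R(x)\le\gamma^2L^2\rho^2e^{2+2L|\rho|}.$$

The even moments $E\rho^{2j}=(2j-1)!!/[r(r+2)\cdots(r+2j-2)]$ are no larger than those of $Z/\sqrt r$ for a standard normal $Z$. Hence, if $L\le\sqrt r$,

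$$E\rho^2e^{2L|\rho|}\le2E\rho^2\cosh(2\sqrt r\rho)\le\frac2rEZ^2\cosh(2Z).$$

We conclude that, for an absolute constant $C_0\ge2$,

$$E|q_U(y)-q(y)|\le C_0\,q(y)\max\{1,\log(1/q(y))\}/\sqrt r. \tag{5}$$

If $L>\sqrt r$, then (5) holds because its left-hand side is at most $2\gamma$. Summing (5) over $y$ proves the theorem.

We record one more bound for Lemma 7. The moment comparison implies $P(|\rho|>1/3)\le2e^{-r/18}$. By the first inequality in (4),

$$Eq_U(y)^2\le q(y)\big[q(y)^{1/2}+2e^{-r/18}\big]. \tag{6}$$

□

**Proof** (Corollary 2). By Theorem 3 with $r=\lceil(2C_0(1+h)/\epsilon)^2\rceil$, each $q$ in the set is within $\epsilon/2$ of some $q_U$. This is the distribution of the vector with coordinates $\#\{l:t_{k,l}<(U'u_k)'\zeta\}$. Apply Lemma 6 with radius $\epsilon/2$ and with $\nu$ uniform on the sphere. □

**Lemma 6.** *Suppose all $N_k\le N$. Let $\nu$ be a probability measure on $R^r$, and let $\epsilon\in(0,1)$. Consider the distributions of $y_k=\#\{l:t_{k,l}<b_k'x\}$, $x\sim\nu$, for arbitrary $b_k\in R^r$ and real $t_{k,l}$. There is a set of at most $\exp\{C_NKr\log(K/\epsilon)\}$ distributions on $Y$ that approximates each of them within $\epsilon$ in $L_1$.*

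**Proof.** The sets $\{x:t<b'x\}$ have Vapnik–Chervonenkis dimension $r+1$. By Haussler (1995), a class of dimension $V$ has an $\eta$-cover in $L_1(\nu)$ with at most $e(V+1)(2e/\eta)^V$ members. Take $\eta=\epsilon/(2NK)$, and replace each of the at most $NK$ sets defining $y$ by its approximation. This changes $y$ with probability at most $\epsilon/2$. The number of possible replacements satisfies the stated bound. □

**Lemma 7.** *Let $K\to\infty$ with all $N_k\le N$. Let $s\le K^3$ satisfy $s/(K\log^3K)\to\infty$. Let $\eta_y$, $y\in Y$, be independent with mean zero, each taking values in an interval of length 2. Then*

$$\sup_q\Big|\sum_y\eta_y\min\{q(y),1/s\}\Big|\to0\quad\text{in probability},$$

*where $q$ ranges over the distributions (2) with arbitrary real thresholds.*

**Proof.** Write $\min\{x,1/s\}=\psi_1(x)+\psi_2(x)$, where $\psi_1(x)=\min\{x,K^{-3}\}$. Both functions are 1-Lipschitz and lie between 0 and $x$. Since $\psi_2$ vanishes on $[0,K^{-3}]$, we also have $\psi_2(x)\le K^3x^2$.

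Fix $\epsilon\in(0,1)$, and let $r=\lceil(8C_0\epsilon^{-1}\log K)^2\rceil$. Let $\mathcal N_1$ be the set given by Lemma 6 for the standard normal measure on $R^K$. Let $\mathcal N_2$ be the set given by the lemma for the uniform measure on the unit sphere of $R^r$. Then

$$\log|\mathcal N_1|=O(K^2\log K),\qquad\log|\mathcal N_2|=O(K\log^3K).$$

Take any $q$. There is $q_1\in\mathcal N_1$ with $\sum_y|\psi_1(q(y))-\psi_1(q_1(y))|\le\epsilon$.

Next, consider $E\sum_y|\psi_2(q(y))-\psi_2(q_U(y))|$. By (5), the cells with $q(y)\ge K^{-8}$ contribute at most $8C_0(\log K)/\sqrt r\le\epsilon$. For the other cells, $\psi_2(q(y))=0$. By (6), they contribute at most $K^3(K^{-4}+2e^{-r/18})$, which is below $\epsilon$ for large $K$, uniformly in $q$. So the sum is at most $2\epsilon$ for some $U$. Hence there is $q_2\in\mathcal N_2$ with $\sum_y|\psi_2(q(y))-\psi_2(q_2(y))|\le3\epsilon$.

Since $|\eta_y|\le2$, the supremum in the lemma is at most

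$$8\epsilon+\sum_{i=1}^2\max_{q_i\in\mathcal N_i}\Big|\sum_y\eta_y\psi_i(q_i(y))\Big| .$$

We have $\sum_y\psi_1(q_1(y))^2\le K^{-3}$ and $\sum_y\psi_2(q_2(y))^2\le1/s$. By Hoeffding's inequality, the supremum exceeds $10\epsilon$ with probability at most

$$2|\mathcal N_1|e^{-\epsilon^2K^3/2}+2|\mathcal N_2|e^{-\epsilon^2s/2}\to0.\qquad\square$$
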